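# An Elementary Proof of Sure Screening for Survival Data with Heterogeneous Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gehan-type rank screening selects covariates related to a survival time when censoring may also depend on the covariates. Its sure screening property, for independent and identically distributed subjects under a minimum signal condition, was obtained by Xu, Li & Ying (2020). Their proof approximates the screening utility by a U-statistic and then invokes Hoeffding's exponential inequality. We give a short, self-contained proof that needs neither step. A single count of index collisions bounds a moment of the rescaled utility, and Markov's inequality finishes the argument. The counting technique is adapted from work on random graphs and Chernoff bounds. Both parts of the original theorem follow under the original assumptions, with somewhat better constants.

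**Key words:** Gehan-type rank statistics; Heterogeneous censoring; Markov's inequality; Moment recursion; Sure screening property.

## 1 Introduction

A screening procedure ranks a large collection of covariates by a marginal utility and discards those of low rank. Since Fan & Lv (2008), the basic guarantee asked of such a procedure has been that it retains every active covariate with probability tending to one. When the number of covariates grows exponentially with a power of the sample size, uniform control of the utilities calls for an exponential tail bound for each of them.

For censored outcomes, Song et al. (2014) obtained a guarantee of this kind for a weighted Kendall's τ, with censoring independent of the survival time and the covariates. Xu et al. (2020) accommodated covariate-dependent censoring through a utility built on the statistic of Gehan (1965). To prove their main result, Theorem 1, they write the utility as a von Mises statistic of order five, symmetrize its kernel, and bound its distance from the associated U-statistic. The tail bound is then imported from Hoeffding (1963). That inequality in turn rests on a representation of the U-statistic by permuted blocks, Jensen's inequality, Hoeffding's lemma on moment generating functions, and an optimized exponential Markov bound; see Pitcan (2017) for an exposition. The other standard route is the bounded differences inequality of McDiarmid (1989). It rests on a martingale decomposition and the same lemma, and it leaves the bias of the utility to be estimated separately.

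In this paper, we prove the theorem directly from the definitions. The argument is simpler than these routes in three respects. First, it uses no concentration theorem, moment generating function, convexity argument or martingale. Its probabilistic tools are independence, the union bound and Markov's inequality. Second, it works with an affine function of the utility itself, so there is no approximating statistic and no remainder. Third, it treats bias and random fluctuation together. Bias arises when a subject appears twice in one term of the utility, and dependence arises when a subject appears in two terms. One count covers both.

The underlying technique is not ours. Janson et al. (2004) bounded upper tails of subgraph counts by estimating moments one factor at a time. Janson & Ruciński (2011) extended the method to hypergraphs and noted, in their Remark 2.8, that tuples with repeated entries can be allowed. Impagliazzo & Kabanets (2010) gave a related proof of the Chernoff bound. The closest precedent is the proof of Theorem 2.1 in Hązła & Holenstein (2015), for sums of independent Bernoulli variables. We adapt that argument to five-fold indices and apply it to a form of the Gehan utility whose range is small enough to yield the required constants. The five-fold expansion of the utility and the final passage from a tail bound to sure screening are as in Xu et al. (2020).

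Section 2 fixes the notation, Section 3 states the theorem, and Section 4 comments on the method. The complete proof is in the Appendix.

## 2 Gehan-type Rank Screening

Subject $i$ has survival time $Y_i$, censoring time $C_i$ and covariates $Z_{i1},\ldots,Z_{ip_n}$. Along with the covariates, the data record $X_i=\min(Y_i,C_i)$ and $\Delta_i=I(Y_i\le C_i)$. Throughout, the $n\ge2$ subjects are independent copies of a generic $(Y,C,Z)$, where $Z=(Z_1,\ldots,Z_{p_n})^T$. Ties are permitted. Xu et al. (2020) also take $Y$ and $C$ to be conditionally independent given $Z$, but this plays no part in the proof.

Write $Z_{ik}(t)=I(Z_{ik}\le t)$ and $A_{ij}=\Delta_iI(X_i\le X_j)$. The Gehan statistic for the split of the $k$th covariate at $t$, and its population counterpart, are

$$\hat S_k(t)=n^{-2}\sum_{i,j=1}^nA_{ij}\{Z_{ik}(t)-Z_{jk}(t)\},\qquad S_k(t)=E[A_{12}\{Z_{1k}(t)-Z_{2k}(t)\}].\tag{2.1}$$

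The sample and population utilities are

$$\hat D_k=n^{-1}\sum_{\ell=1}^n\hat S_k^2(Z_{\ell k}),\qquad D_k=E\{S_k^2(Z_k)\}.\tag{2.2}$$

Given a threshold $\gamma_n$, the procedure retains $\hat{\mathcal M}_{\gamma_n}=\{k:\hat D_k\ge\gamma_n\}$. Its target is the active set $\mathcal M_*$, consisting of those $k$ for which $\mathrm{pr}(Y>y\mid Z)$ depends functionally on $Z_k$. Let $s_n=|\mathcal M_*|$.

## 3 Sure Screening Property

The second part of the theorem requires the active covariates to carry enough signal.

**Condition A.** There are $0\le\alpha<1/2$ and $c_0>0$ such that $D_k\ge c_0n^{-\alpha}$ for every $k\in\mathcal M_*$.

**Theorem 1** (Xu et al., 2020).

(i) *Let $0\le\alpha<1$, $c>0$ and $n\ge(20/c)^{1/(1-\alpha)}+10$. Then, with $c_1=c^2/20$,*

$$\mathrm{pr}\Big(\max_{1\le k\le p_n}|\hat D_k-D_k|>2cn^{-\alpha}\Big)\le2p_ne^{-c_1n^{1-2\alpha}}.$$

(ii) *Under Condition A, let $\gamma_n\le c_0n^{-\alpha}/2$ and $n\ge(80/c_0)^{1/(1-\alpha)}+10$. Then, with $c_2=c_0^2/320$,*

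$$\mathrm{pr}(\mathcal M_*\subset\hat{\mathcal M}_{\gamma_n})\ge1-2s_ne^{-c_2n^{1-2\alpha}}.$$

We obtain both parts from one inequality, proved in the Appendix: for every $k$ and either sign $\sigma\in\{-1,1\}$,

$$\mathrm{pr}\{\sigma(\hat D_k-D_k)\ge\varepsilon\}\le e^{-n\varepsilon^2/50}\qquad\text{whenever }n\varepsilon\ge25.\tag{3.1}$$

The proof gives slightly more than the theorem states. One may take $c_1=2c^2/25$ and $c_2=c_0^2/200$, and replace $2s_n$ by $s_n$ in (ii).

If the factor 2 is kept, the lower bounds on $n$ can be dropped from both parts, because

$$\mathrm{pr}(|\hat D_k-D_k|\ge\varepsilon)\le2e^{-n\varepsilon^2/50}\qquad\text{for all }\varepsilon>0.$$

Indeed, (3.1) covers $n\varepsilon\ge25$, and the event is empty for $\varepsilon>1$ since $\hat D_k,D_k\in[0,1]$. In the remaining case $n\varepsilon^2<25$, so the right side exceeds $2e^{-1/2}>1$.

## 4 Remarks

The proof begins by adding the $(i,j)$ and $(j,i)$ terms of (2.1). This produces the factor $A_{ij}-A_{ji}$, the classical pairwise score of Gehan (1965). Pairing doubles the statistic while keeping each summand in $[-1,1]$, and it is needed only for the constants. Without it, the same argument gives an exponent 16 times smaller.

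We have aimed at simplicity, and the constant $1/50$ is not optimal. Hoeffding's inequality, applied to the paired kernel and combined with a bias estimate, gives a larger constant when $n\varepsilon$ is large. Theorem 1 does not need that precision.

As in the original theorem, Condition A is a hypothesis. Xu et al. (2020) also study sufficient conditions for it in transformation models, and the size of the selected set in a normal model. Those are separate, model-specific results, and we do not revisit them.

## Appendix: Proof

*Proof of Theorem 1.* We first prove (3.1). Fix $k$, $\sigma\in\{-1,1\}$ and $\varepsilon\ge25/n$.

*Step 1: Rescaling.* Let

$$g_{ij}(t)=(A_{ij}-A_{ji})\{Z_{ik}(t)-Z_{jk}(t)\}\in[-1,1].$$

This is the sum of the $(i,j)$ and $(j,i)$ terms of (2.1). Hence $n^{-2}\sum_{i,j}g_{ij}(t)=2\hat S_k(t)$, and $E\{g_{ij}(t)\}=2S_k(t)$ for $i\ne j$. In particular $|S_k|\le1/2$, so $\theta=1/2+2\sigma D_k$ lies in $[0,1]$.

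For $a=(i,j,h,m,\ell)\in\{1,\ldots,n\}^5$, put

$$f_a=\tfrac12\{1+\sigma g_{ij}(Z_{\ell k})g_{hm}(Z_{\ell k})\}\in[0,1],\qquad V=n^{-5}\sum_af_a.$$

By (2.2), $V=1/2+2\sigma\hat D_k$. The variable $f_a$ depends only on the subjects listed in $a$. When these five subjects are distinct, conditioning on $Z_{\ell k}$ gives $E(f_a)=\theta$.

*Step 2: Counting.* Let $q=\lfloor n\varepsilon/25\rfloor$. Since $n\varepsilon/25\ge1$, we have $q\ge n\varepsilon/50$. Fix $1\le r\le q$ and any product $\Pi=f_{a_1}\cdots f_{a_{r-1}}$, with $\Pi=1$ when $r=1$. Call $a$ *fresh* if its five entries are distinct and none of them occurs in $a_1,\ldots,a_{r-1}$.

Choose the entries of $a$ one at a time, independently and uniformly. Each has at most $5(r-1)+4<5q$ values to avoid, so the proportion of tuples that are not fresh is at most $5\cdot5q/n\le\varepsilon$.

If $a$ is fresh, then $f_a$ is independent of $\Pi$, and $E(\Pi f_a)=\theta E(\Pi)$. For any other $a$, we have $E(\Pi f_a)\le E(\Pi)$, since $\Pi\ge0$ and $f_a\le1$. Averaging over $a$ gives

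$$E(\Pi V)\le(\theta+\varepsilon)E(\Pi).$$

Averaging next over $a_1,\ldots,a_{r-1}$ gives $E(V^r)\le(\theta+\varepsilon)E(V^{r-1})$. As this holds for $r=1,\ldots,q$,

$$E(V^q)\le(\theta+\varepsilon)^q.\tag{A1}$$

*Step 3: Markov's inequality.* The event in (3.1) is $\{V\ge\theta+2\varepsilon\}$. It is empty unless $\theta+2\varepsilon\le1$, and in that case (A1) yields

$$\mathrm{pr}(V\ge\theta+2\varepsilon)\le\Big(\frac{\theta+\varepsilon}{\theta+2\varepsilon}\Big)^q\le(1-\varepsilon)^q\le e^{-q\varepsilon}\le e^{-n\varepsilon^2/50}.$$

This proves (3.1).

For part (i), take $\varepsilon=2cn^{-\alpha}$. The assumption on $n$ gives $n\varepsilon\ge40$. Summing (3.1) over $k$ and both signs bounds the probability by $2p_n\exp(-2c^2n^{1-2\alpha}/25)$, and $2c^2/25>c_1$.

For part (ii), take $\varepsilon=c_0n^{-\alpha}/2$, so that again $n\varepsilon\ge40$. If an active index $k$ is missed, then $\hat D_k<\gamma_n\le\varepsilon$, whereas $D_k\ge2\varepsilon$ by Condition A. Summing (3.1) with $\sigma=-1$ over $k\in\mathcal M_*$ bounds the probability of a miss by $s_n\exp(-c_0^2n^{1-2\alpha}/200)$, and $c_0^2/200>c_2$. $\square$
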